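\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\step}{step}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rsub}{R^{\mathrm{sub}}_T}
\newcommand{\Rest}{R^{\mathrm{est}}_T}
\newcommand{\Rsum}{\widetilde R_T}

\title[Finite mistakes via one learning rate]{Constant Regret and Finite Mistakes in Online Inverse Linear Optimization: A Short Proof via One Learning Rate}
\author{Claude}
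\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kitaoka (2026) proved that, under a uniform margin, three methods for online inverse linear optimization have mistake and regret bounds that do not depend on the horizon. They are online gradient descent, the online Newton step and a growing-grid MetaGrad, each updated only after a mistake. We give a short, self-contained proof of this theorem for the same algorithms and parameters, with equal or smaller bounds. For MetaGrad we follow only the expert with the largest learning rate, so no second-order regret bound and no analysis of the grid are needed. For all three methods, the bounds are read off at two values of a parameter in one linear inequality. The proof also shows that fixed-grid MetaGrad has the same horizon-free guarantee.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In online inverse linear optimization, an agent repeatedly maximizes an unknown linear objective on $\mathbb R^d$, and a learner tries to anticipate its choices. Over $T$ rounds, online gradient descent (OGD) has regret $O(\sqrt T)$ \citep{barmann}. Regret $O(d\log T)$ was obtained by \citet{gollapudi}, and then by \citet{stbo} using the online Newton step (ONS) and MetaGrad.

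\citet[Theorem 5.1]{kitaoka} removed $T$ from the bounds for OGD, ONS and MetaGrad under a uniform margin. His versions of these methods ignore correct rounds, a rule he calls small-gradient skipping (SGS). The proof treats the methods separately, and its longest part concerns MetaGrad. That part quotes a regret bound for each expert, derives a second-order bound by optimizing over a growing grid of learning rates, and then solves two implicit inequalities.

This note proves the theorem with much less.
\begin{itemize}
\item \textbf{One learning rate suffices.} Against the two comparators that matter, the instantaneous regret is nonnegative. The largest learning rate of MetaGrad is therefore always adequate. Its expert is present from the start with weight $1/2$, so all the other experts together cost an additive $\log 2$, whenever they are created.
\item \textbf{One linear inequality gives all three bounds.} We bound the linearized regret by $\eps K+B(\eps)$, where $K$ counts the mistakes and $\eps$ is free. Setting $\eps$ equal to the margin and to half the margin finishes the proof.
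\end{itemize}
Table~\ref{tab:proofs} compares the two arguments. The whole proof is in Appendices~\ref{app:reduction}--\ref{app:metagrad}, and it quotes no regret bound.

\begin{table}[ht]
\centering\footnotesize
\caption{What the two proofs use.}\label{tab:proofs}
\begin{tabular}{p{0.19\textwidth}p{0.44\textwidth}p{0.25\textwidth}}
\toprule
Task & \citet[Appendices C--F]{kitaoka} & This note\\
\midrule
Projected updates & Separate proofs for OGD and ONS, and a quoted bound for the experts & Lemma~\ref{lem:step}\\[1mm]
Learning rates & Second-order bound, choice of a grid point, self-bounding & The largest rate only\\[1mm]
Late experts & Virtual experts and a delay term & Total weight at most $1$\\[1mm]
Eliminating $K$ & Transcendental inequality, maximization over $K$, back-substitution & Two values of $\eps$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization}
After the related work in \S\ref{sec:related}, we fix the model in \S\ref{sec:setup} and the algorithms in \S\ref{sec:methods}. The theorem is stated in \S\ref{sec:main} and applied to integer programs in \S\ref{sec:ilp}. Appendix~\ref{app:compare} checks our algorithms and constants against the original ones.

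\section{Related work}\label{sec:related}

\paragraph{Mistake bounds from a margin}
Comparing linear progress with a sublinear upper bound is the Perceptron argument \citep{novikoff}, which \citet{sun} used in inverse optimization. The assumption, the three algorithms in the form studied here, and the progress inequality \eqref{eq:progress} are taken from \citet{kitaoka}. His is the only earlier proof of the theorem that we know.

\paragraph{Ingredients from online learning}
Lemma~\ref{lem:step} is the standard analysis of projected steps in a varying metric \citep{zinkevich,hak,duchi}, with the log-determinant replaced by a tangent. The fact that MetaGrad's update does not increase the total weight is due to \citet{metagrad}, who also bound the regret at each grid point before tuning. Adding prior weight as experts arrive is a familiar device \citep[see][]{mourtada}. The closest precedent for our argument is \citet[Theorem 3.1]{stbo}. They use the sign of the instantaneous regret to analyze ONS at a fixed rate, and note that their method is MetaGrad with a single expert. Our observation is that this use of the sign survives the presence of all the other experts.

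\paragraph{Horizon-free regret by other algorithms}
On the unit ball, no margin is needed for regret $O(d)$ \citep{cai} or even $O(\sqrt d)$ \citep{sakaue,gupta,zhou}. These rates improve on the regret in \S\ref{sec:ilp}. They are attained by new update rules, and do not imply the theorem about OGD, ONS and MetaGrad.

\section{Problem setting}\label{sec:setup}

Each state $s\in\mathcal S$ has a feasible set $X(s)\subset\mathbb R^d$. Let $Y(s)$ denote the set of extreme points of its convex hull. The agent's weight is $\theta^*$, and the learner predicts in a set $\Theta$. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. The hypotheses are those of \citet[Assumption 3.1]{kitaoka}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item $\Theta$ is compact and convex, with $D:=\diam\Theta>0$.
\item Every $X(s)$ is nonempty and compact, and every $Y(s)$ is finite.
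\item $\theta^*\in\Theta$, and $\ip{\theta^*}{\cdot}$ has a unique maximizer $x^*(s)$ on each $X(s)$.
\item Some $\bar\theta\in\Theta$ and $\gamma>0$ satisfy $\ip{\bar\theta}{x^*(s)-x}\ge\gamma$ for all $s$ and all $x\in Y(s)\setminus\{x^*(s)\}$.
\item $L:=\sup_s\sup_{x\in X(s)}\|x-x^*(s)\|$ is positive and finite.
\end{enumerate}
\end{assumption}

In round $t$ the learner holds $\hat\theta^t\in\Theta$ and receives a state $s^t$, which may be chosen adaptively. It proposes $\hat x^t\in\argmax_{x\in Y(s^t)}\ip{\hat\theta^t}{x}$, which is also a maximizer over $X(s^t)$. It then sees $x^t=x^*(s^t)$.

\paragraph{Performance criteria}
Let $K$ be the number of \textbf{mistakes}, that is, of rounds $t\le T$ with $\hat x^t\ne x^t$. The suboptimality regret, the decision regret and their sum are
\[
\Rsub=\sum_{t=1}^T\ip{\hat\theta^t}{\hat x^t-x^t},\qquad
\Rest=\sum_{t=1}^T\ip{\theta^*}{x^t-\hat x^t},\qquad
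\Rsum=\Rsub+\Rest .
\]
Every summand is nonnegative, and correct rounds contribute zero. If the $k$-th mistake occurs in round $t$, we put
\[
\theta_k=\hat\theta^t,\qquad g_k=\hat x^t-x^t,\qquad
r_k(u)=\ip{\theta_k-u}{g_k}\quad(u\in\Theta).
\]
All sums over $k$ run from $1$ to $K$.

\paragraph{Normalization}
Set $\rho=LD/\gamma$. Dividing weights by $D$ and actions by $L$ leaves $K$ unchanged, divides the regrets by $LD$, and turns the margin into $1/\rho$. In these \textbf{normalized units} we have $L=D=1$, so $\|g_k\|\le1$ and $|r_k(u)|\le1$.

\section{The methods: three instances of small-gradient skipping}\label{sec:methods}

We describe the methods in normalized units. Initial points in $\Theta$ are arbitrary, and the updates are made only at mistakes. For $A\succ0$, define the projected step
\[
\step_A(w,v)=\argmin_{z\in\Theta}\|z-(w-A^{-1}v)\|_A .
\]

\paragraph{SGS-OGD}
Set $\theta_{k+1}=\step_{A_k}(\theta_k,g_k)$ with $A_k=\sqrt{2k}\,I$.

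\paragraph{ONS}
Set $\theta_{k+1}=\step_{A_k}(\theta_k,g_k)$ with $A_k=I+\sum_{j\le k}g_jg_j^\top$.

\paragraph{SGS-MetaGrad}
Let $f(b)=b-b^2$. Expert $i\ge0$ has parameters $\eta_i=2^{-i}/5$ and $\kappa_i=(1+2\eta_i)^{-2}$. It is created with weight $p^i=\frac1{(i+1)(i+2)}$, a point $w^i\in\Theta$, and the matrix $A^i=dI$. The prediction is the following average over the existing experts:
\begin{equation}\label{eq:master}
\theta_k=\frac{\sum_i\eta_ip^iw^i}{\sum_i\eta_ip^i}\in\Theta .
\end{equation}
At the $k$-th mistake, each existing expert computes
\[
b^i=\eta_i\ip{\theta_k-w^i}{g_k},\qquad v^i=\kappa_i\eta_i(1-2b^i)\,g_k,
\]
and then updates, in this order,
\[
p^i\leftarrow p^ie^{f(b^i)},\qquad
A^i\leftarrow A^i+v^i(v^i)^\top,\qquad
w^i\leftarrow\step_{A^i}(w^i,v^i).
\]
Expert $0$ exists from the start. In the \textbf{growing-grid} version, expert $i\ge1$ is created just after mistake number $4^{i-1}$. In the \textbf{fixed-grid} version, experts $0,\dots,m$ exist from the start, for some $m$. Our proof allows any schedule that includes expert $0$ from the start and has finitely many experts at each time.

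\section{Main results: one linear inequality behind all the bounds}\label{sec:main}

\begin{theorem}[Mistakes and regret independent of $T$]\label{thm:main}
Let Assumption~\ref{ass} hold, and consider any of the three methods, any sequence of states and any $T$. If $\rho<1$, there are no mistakes and the regrets vanish. If $\rho\ge1$, the bounds in Table~\ref{tab:main} hold. The bound on $\Rsum$ also applies to $\Rest$.
\end{theorem}

\begin{table}[ht]
\centering\small
\caption{The upper bounds of Theorem~\ref{thm:main}, where $\rho=LD/\gamma\ge1$.}\label{tab:main}
\begin{tabular}{llll}
\toprule
 & SGS-OGD & ONS & SGS-MetaGrad (either grid)\\
\midrule
$K$ & $2\rho^2$ & $1+2d\rho\log(2\rho)$ & $d\rho\,(22+14\log(2\rho))$\\[1mm]
$\Rsub$ & $LD\rho/2$ & $\gamma+LDd\log\rho$ & $LDd\,(11+7\log\rho)$\\[1mm]
$\Rsum$ & $2LD\rho$ & $\gamma+2LDd\log(2\rho)$ & $LDd\,(22+14\log(2\rho))$\\
\bottomrule
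\end{tabular}
\end{table}

All nine entries come from the following statement, which does not involve the margin.

\begin{proposition}[Linear bound]\label{prop:linear}
In normalized units, let $u\in\Theta$ satisfy $r_k(u)\ge0$ for all $k\le K$. Then, for every $\eps\in(0,1]$,
\begin{equation}\label{eq:linear}
\sum_kr_k(u)\le\eps K+B(\eps),\qquad
B(\eps)=\begin{cases}
1/(2\eps)&\text{for SGS-OGD},\\
\eps+d\log(1/\eps)&\text{for ONS},\\
d\,(11+7\log(1/\eps))&\text{for SGS-MetaGrad}.
\end{cases}
\end{equation}
\end{proposition}

Appendix~\ref{app:reduction} deduces the theorem from the proposition. Appendices~\ref{app:ons} and~\ref{app:metagrad} prove the proposition.

\paragraph{Comparison with the original bounds}
The column for SGS-OGD is that of \citet{kitaoka}, and no other entry exceeds its explicit counterpart there (Appendix~\ref{app:compare}). For the growing grid, an additive $\log\log d$ term disappears. For the fixed grid, the original bounds contain a term of order $\log\log T$ when the grid is sized for $T$ rounds, and the growing grid was introduced to remove it. Theorem~\ref{thm:main} removes it without changing the algorithm. Growing the grid still saves computation.

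\section{Integer programming: the margin and explicit upper bounds}\label{sec:ilp}

To apply the theorem to integer programs, one needs a lower bound on $\gamma$. The classical argument that bounds the weights of a threshold function \citep{muroga,hastad} gives one for the ball and the simplex together.

\begin{proposition}[Margin of an integer program]\label{prop:margin}
Suppose that Assumption~\ref{ass} holds except possibly for (4), and that $X(s)\subset\mathbb Z^d$ for all $s$. Then (4) holds with $1/\gamma=dL^{d-1}$ if $\Theta$ is the unit ball, and with $1/\gamma=d^{3/2}L^{d-1}$ if $\Theta$ is the probability simplex.
\end{proposition}

The proof is in Appendix~\ref{app:margin}. In both cases $L\ge1$ and $1\le\rho\le2d^{3/2}L^d$. Theorem~\ref{thm:main} therefore gives $K\le8d^3L^{2d}$ and $\Rsum\le8d^{3/2}L^{d+1}$ for SGS-OGD. For ONS and SGS-MetaGrad it gives
\[
K=O\bigl(d^{7/2}L^d\log(2L)\bigr),\qquad \Rsum=O\bigl(d^2L\log(2L)\bigr).
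\]
Let $M_i$ be the largest range of the $i$-th coordinate over a feasible set. Then $L\le\|M\|$, so we recover the regret $O(d^2\|M\|\log(2\|M\|))$ of \citet{kitaoka}. His margin estimates from Graver bases and M-convexity are separate results, which can be inserted into Table~\ref{tab:main} unchanged.

\section{Conclusion}\label{sec:conclusion}

The horizon-free guarantees of the three methods rest on one inequality for projected steps and on the fact that MetaGrad's weights sum to at most one. Two questions lie outside this argument.
\begin{itemize}
\item \textbf{Suboptimal feedback.} If the agent can err, $r_k(u)$ can be negative. The smaller learning rates then become useful \citep{stbo}, and our proof does not replace their analysis.
\item \textbf{The logarithm of the margin.} We have not determined whether the factor $\log\rho$ is necessary for ONS and MetaGrad.
\end{itemize}

\appendix

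\section{From the linear bound to the guarantees (proof of Theorem~\ref{thm:main})}\label{app:reduction}

Appendices~\ref{app:reduction}--\ref{app:metagrad} use normalized units, so that $\gamma=1/\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At a mistake, optimality of the two actions gives $\ip{\theta_k}{g_k}\ge0\ge\ip{\theta^*}{g_k}$, and the margin gives $\ip{\bar\theta}{g_k}\le-\gamma$. Hence
\begin{equation}\label{eq:progress}
r_k(\theta^*)\ge0,\qquad 1\ge r_k(\bar\theta)\ge\ip{\theta_k}{g_k}+\gamma\ge\gamma .
\end{equation}
In particular there is no mistake if $\gamma>1$. Let $\gamma\le1$. Proposition~\ref{prop:linear} applies to both $\bar\theta$ and $\theta^*$, and yields
\[
\Rsub+\gamma K\le\eps K+B(\eps),\qquad \Rsum\le\eps K+B(\eps).
\]
Take $\eps=\gamma$ in the first inequality, and then $\eps=\gamma/2$ in both. This gives
\[
\Rsub\le B(\gamma),\qquad \gamma K\le2B(\gamma/2),\qquad
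\Rsum\le\tfrac\gamma2K+B(\gamma/2)\le2B(\gamma/2).
\]
Multiplying the regrets by $LD$ gives Table~\ref{tab:main}.
\end{proof}

\section{Analysis of SGS-OGD and ONS (proof of Proposition~\ref{prop:linear})}\label{app:ons}

\begin{lemma}[Projected steps]\label{lem:step}
Let $0\preceq A_0\preceq A_1\preceq\cdots$ with $A_1\succ0$, and let $u,w_1\in\Theta$. For arbitrary vectors $v_k$, put $w_{k+1}=\step_{A_k}(w_k,v_k)$ and $y_k=\ip{w_k-u}{v_k}$. Then
\begin{equation}\label{eq:step}
2\sum_ky_k\le\|w_1-u\|_{A_0}^2+\sum_k\|w_k-u\|_{A_k-A_{k-1}}^2+\sum_kv_k^\top A_k^{-1}v_k .
\end{equation}
If $A_k=\lambda I+\sum_{j\le k}v_jv_j^\top$ with $1\le\lambda\le d$, then for every $\eps\in(0,1]$,
\begin{equation}\label{eq:newton}
\sum_k(2y_k-y_k^2)\le\eps\Bigl(\lambda+\sum_k\|v_k\|^2\Bigr)+d\log\frac1\eps .
\end{equation}
\end{lemma}

\begin{proof}
Projection onto the convex set $\Theta$ does not increase the distance to $u$, so
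\[
\|w_{k+1}-u\|_{A_k}^2\le\|w_k-u\|_{A_k}^2-2y_k+v_k^\top A_k^{-1}v_k .
\]
Write $A_k=A_{k-1}+(A_k-A_{k-1})$ in the first term on the right, and sum over $k$. This gives \eqref{eq:step}.

A $d\times d$ matrix $N$ with positive eigenvalues satisfies $\log\det N\le\tr N-d$, since $\log x\le x-1$. Apply this to $\eps A_K/\lambda$ and to each $A_k^{-1}A_{k-1}=I-A_k^{-1}v_kv_k^\top$, whose eigenvalues are positive because both factors are positive definite. The $K+1$ determinants multiply to $\eps^d$, so adding the inequalities gives
\[
\sum_kv_k^\top A_k^{-1}v_k\le d\log\frac1\eps-(1-\eps)d+\frac\eps\lambda\sum_k\|v_k\|^2 .
\]
The other two terms on the right of \eqref{eq:step} total at most $\lambda+\sum_ky_k^2$. Now \eqref{eq:newton} follows from $\lambda-(1-\eps)d\le\eps\lambda$ and $\lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear} for SGS-OGD and ONS]
Take $w_k=\theta_k$ and $v_k=g_k$, so that $y_k=r_k(u)\in[0,1]$. For SGS-OGD, \eqref{eq:step} with $A_0=0$ gives
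\[
\sum_ky_k\le\frac12\Bigl(\sqrt{2K}+\sum_k\frac1{\sqrt{2k}}\Bigr)\le\sqrt{2K}\le\eps K+\frac1{2\eps}.
\]
For ONS, we have $y_k\le2y_k-y_k^2$, so \eqref{eq:newton} with $\lambda=1$ gives $\sum_ky_k\le\eps(1+K)+d\log(1/\eps)$.
\end{proof}

\section{Analysis of MetaGrad (proof of Proposition~\ref{prop:linear}, concluded)}\label{app:metagrad}

\begin{proof}[Proof of Proposition~\ref{prop:linear} for SGS-MetaGrad]
Expert $0$ has $\eta_0=1/5$ and $\kappa:=\kappa_0=25/49$. Let $w_k$ be its point just before the $k$-th update, and let $b_k,v_k$ be the values of $b^0,v^0$ in that update.

\textbf{Step 1 (the other experts cost $\log2$).}
We always have $|b^i|\le1/5$. In this range $e^{f(b)}\le1+b$, because $\log(1+b)-f(b)$ vanishes at $0$ and its derivative $b(1+2b)/(1+b)$ has the sign of $b$. By \eqref{eq:master}, $\sum_ip^ib^i=0$. An update therefore does not increase $\sum_ip^i$. This sum grows only when an expert is created, so it never exceeds $\sum_{i\ge0}\frac1{(i+1)(i+2)}=1$. The final weight of expert $0$ is $\frac12\exp\sum_kf(b_k)$, and hence
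\[
\sum_kf(b_k)\le\log2 .
\]

\textbf{Step 2 (expert $0$).}
Put $a_k=r_k(u)/5\in[0,1/5]$. Then
\[
y_k:=\ip{w_k-u}{v_k}=\kappa(1-2b_k)(a_k-b_k).
\]
Since $|1-2b_k|\le7/5$, we have $\|v_k\|\le1/7$ and $y_k^2\le\kappa(a_k-b_k)^2$. Expanding the quadratic $f$ at $b_k$ gives
\[
\frac4{25}\,r_k(u)\le f(a_k)=f(b_k)+\frac{y_k}\kappa-(a_k-b_k)^2\le f(b_k)+\frac{2y_k-y_k^2}{2\kappa}.
\]
Sum over $k$, use Step 1 and \eqref{eq:newton} with $\lambda=d$, and multiply by $25/4$:
\[
\sum_kr_k(u)\le\frac{25}4\log2+\frac{49}8\Bigl(\eps d+\frac{\eps K}{49}+d\log\frac1\eps\Bigr)
\le\eps K+d\Bigl(11+7\log\frac1\eps\Bigr).\qedhere
\]
\end{proof}

\section{The margin of an integer program (proof of Proposition~\ref{prop:margin})}\label{app:margin}

\begin{proof}
We work in the original units. Let $Z$ be the set of nonzero differences $x^*(s)-x$ with $s\in\mathcal S$ and $x\in X(s)$. It is a nonempty set of integer vectors of norm at most $L$. Thus $Z$ is finite and $L\ge1$. By uniqueness of $x^*(s)$, we have $\ip{\theta^*}z>0$ on $Z$.

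Choose a closed orthant $Q$ containing $\theta^*$, taking the nonnegative one for the simplex. The polyhedron
\[
\{w\in Q:\ \ip wz\ge1\text{ for all }z\in Z\}
\]
contains a large multiple of $\theta^*$ and contains no line, so it has a vertex $w$. Taking $d$ independent tight constraints gives $Cw\in\{0,1\}^d$, where $C$ is an invertible integer matrix whose rows have norm at most $L$.

Let $c$ be the $j$-th column of $C^{-1}$. By cofactor expansion, replacing the $j$-th row of $C$ with $c^\top/\|c\|$ multiplies the determinant by $\|c\|$. Hadamard's inequality (the absolute value of a determinant is at most the product of the row norms) then gives
\[
\|c\|\le\|c\|\,|\det C|\le L^{d-1}.
\]
Since $w$ is a sum of at most $d$ such columns, $\|w\|\le dL^{d-1}$ and $\|w\|_1\le d^{3/2}L^{d-1}$. Take $\bar\theta=w/\|w\|$ for the ball and $\bar\theta=w/\|w\|_1$ for the simplex.
\end{proof}

\section{Agreement with the original statements}\label{app:compare}

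This appendix is not needed for the proofs above. It checks that they establish the results of \citet{kitaoka} at full strength. Numbered algorithms and Theorems C.2--G.3 below refer to that paper.

\paragraph{The algorithms}
In the original units, our SGS-OGD has step size $D/(L\sqrt{2k})$. This is Algorithm 1 with the prescribed $\alpha=D/(L\sqrt2)$. Our ONS is Algorithm 2, with $A_k=D^2\Sigma_k$.

For MetaGrad (Algorithms 5 and 6 in the order of presentation, the fixed-grid and growing-grid versions), the original learning rate is $\eta=\eta_i/(LD)$, and the surrogate loss of expert $i$ at its own point is $-f(b^i)$. Its gradient $\nabla^\eta$ and matrix $\Sigma^\eta$ are related to ours by
\[
v^i=\kappa_iD\,\nabla^\eta,\qquad A^i=(\kappa_iD)^2\,\Sigma^\eta .
\]
The original step $\kappa_i^{-1}(\Sigma^\eta)^{-1}\nabla^\eta$ therefore equals $D(A^i)^{-1}v^i$. Scaling a matrix does not change its projection. The fixed-grid version normalizes its weights, which does not change \eqref{eq:master}. For ONS, the parameters meant are those of the main theorem: $\eta=1/(LD)$, $\kappa=1$ and $\Sigma_0=D^{-2}I$, for which Algorithm 2 becomes Algorithm 3.

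\paragraph{The explicit constants}
We may assume $\rho\ge1$. For SGS-OGD our bounds equal those of Theorem C.2 at the prescribed $\alpha$. For ONS, Theorem D.6 bounds $K$, $\Rsub$ and $\Rsum$ by
\[
d+2\rho(1+d\log(2\rho)),\qquad LD(1+d\log\rho),\qquad LD(1+2d\log(2+2\rho)).
\]
Ours are no larger, since $\gamma\le LD$.

For MetaGrad, drop nonnegative terms in Theorem E.1 (fixed grid) or Theorem F.3 (growing grid). The mistake bound $K_{\max}$ there is at least $50d\rho(1+\log(50\rho))$. The bound on $\Rsub$ is at least $25LDd(1+\log(25\rho))$. The bound on $\Rsum$ is at least
\[
25LDd\Bigl(1+\log\frac{K_{\max}}{49d}\Bigr)\ge25LDd\,(1+\log(2\rho)).
\]
Each exceeds the corresponding entry of Table~\ref{tab:main}.

\paragraph{The order of $\Rsub$ near $\rho=1$}
The summary table of \citet{kitaoka} lists $\Rsub=O(LDd\log\max(\rho,1))$ for MetaGrad, with no additive term. This form also holds. In normalized units, \eqref{eq:progress} gives $\ip{\theta_k}{g_k}\le r_k(\bar\theta)-\gamma\le(1-\gamma)r_k(\bar\theta)$. As in Appendix~\ref{app:reduction},
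\[
\sum_kr_k(\bar\theta)\le2B(\gamma/2)\le d(32+14\log\rho).
\]
Since $1-\gamma\le\min(1,\log\rho)$, we obtain $\Rsub\le46LDd\log\rho$ in the original units.

\paragraph{The margins}
Theorems G.1 and G.3 bound $1/\gamma$ by $2^{d-1}\|M\|^{d-1}$ for the ball, and by $\max(d-1,\sqrt2)$ times this quantity for the simplex. Proposition~\ref{prop:margin} implies both, because $L\le\|M\|$, $d\le2^{d-1}$ and $\sqrt d\le\max(d-1,\sqrt2)$.

\end{document}
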